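# Brezis pseudomonotone bifunctions on weakly compact sets and reverse penalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalization turns a moving constraint into a Brezis pseudomonotone bifunction. In this paper we ask whether the process can be reversed. We work on a weakly compact set, with bounded operators and with bifunctions that vanish on the diagonal and are convex and uniformly Lipschitz in the second variable. In any Banach space, every Brezis pseudomonotone bifunction has the same directional derivatives on the diagonal, hence the same solutions, as a weakly upper semicontinuous one. In a separable space the latter can be taken weakly Mosco continuous. The equilibrium problem then becomes a quasi equilibrium problem with a linear objective and a weakly Mosco continuous constraint map. In separable reflexive spaces we deduce an extension theorem, and we show that bounded continuous operators of type $S_+$ are semimonotone on weakly compact sets. In the same spaces, every bounded single-valued Brezis pseudomonotone operator defined on the whole space is shown to be of the calculus of variations type.

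**Key words**: Brezis pseudomonotonicity; quasi equilibrium problem; penalty method; Mosco continuity; semimonotone operator.

**MSC**: Primary: 47H05 Secondary: 49J40; 49J53

## 1 Introduction

Let $C$ be a convex subset of a real Banach space $X$. The equilibrium problem (EP) for a bifunction $f:C\times C\to\mathbb R$ asks for a point $\overline x\in C$ with
$$f(\overline x,y)\ge 0,\qquad \forall y\in C.$$
Suppose that $C$ is weakly compact, and that $f$ is null on the diagonal and convex in $y$. Fan's inequality [10] gives a solution when $f(\cdot,y)$ is weakly upper semicontinuous. Brezis, Nirenberg and Stampacchia [3] relaxed this assumption in order to cover the pseudomonotone operators of [2] (*B-pseudomonotone*, for short). For the bifunction $\langle Tx,y-x\rangle$ the relaxation is strict, as Steck [21] showed using the $p$-Laplacian.

In the quasi equilibrium problem (QEP) a map $\Phi:C\rightrightarrows C$ is also given, and one looks for $\overline x\in\Phi(\overline x)$ with
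$$f(\overline x,y)\ge0,\qquad\forall y\in\Phi(\overline x).$$
Following Konnov [14] and Kanzow and Steck [12], Bianchi, Kassay and Pini [1] approach (QEP) through the problems
$$f(x,y)+k\big(P(x,y)-P(x,x)\big)\ge0,\qquad\forall y\in C,\tag{EP$_k$}$$
where $P\ge0$ vanishes exactly on the graph of $\Phi$. The two summands carry different hypotheses. The bifunction $f$ is only B-pseudomonotone. The penalty term is weakly upper semicontinuous in $x$, and its model is the distance from a weakly Mosco continuous family of sets.

It is natural to ask how special the second summand is. *Can penalization be reversed, so that every B-pseudomonotone problem comes from a weakly Mosco continuous constraint?* We prove that the answer is affirmative on weakly compact convex subsets of separable spaces, under the convexity and Lipschitz assumptions of [1]. The reason is that the solutions depend only on the directional derivatives of $f$ on the diagonal. Away from the diagonal, $f$ can be modified until it depends continuously on $x$ for the weak topology.

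Several related results are known. Krauss [15] represented maximal monotone operators by saddle functions. Operators of the form $\partial_y\varphi(x,x)$, with $\varphi$ convex in $y$, have been studied as *quasi-subdifferential operators* (see [16]). Visintin [22] gave Fitzpatrick-type representations of semimonotone operators. Browder's semimonotone operators [4] and the operators of the calculus of variations of Leray and Lions [17], [18] are classical sources of B-pseudomonotone maps. These works start from a given structure, and we are not aware of a result that recovers such a structure from B-pseudomonotonicity alone. For the narrower class of sums of a monotone and a completely continuous operator, no converse holds (see Kasyanov [13]).

The plan is the following. Section 2 introduces equivalent bifunctions and answers in the negative a question left open in [1]. Section 3 contains the two representation theorems, with examples on the role of separability and of weak compactness. In Section 4 we reverse penalization and derive an existence result. Section 5, set in separable reflexive spaces, contains an extension theorem and converse results for the classes of Browder and of Leray and Lions.

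## 2 Preliminaries on B-pseudomonotone bifunctions and operators

Throughout, $X\neq\{0\}$ is a real Banach space, $C\subseteq X$ is closed and convex, and $K\subseteq C$ is nonempty and weakly compact. The cases of interest are $K=C$ and $C=X$. The set $K$ always carries the weak topology. We will use Day's lemma (see [19], Section 2.8): every point in the weak closure of a relatively weakly compact subset of a Banach space is the weak limit of a sequence in that subset.

**Definition 1.** A bifunction $f:K\times C\to\mathbb R$ is *admissible* if $f(x,x)=0$, and $f(x,\cdot)$ is convex and $L$-Lipschitz, with $L>0$ independent of $x\in K$. It is *B-pseudomonotone* if $x_n\rightharpoonup x$ in $K$ and $\liminf_n f(x_n,x)\ge0$ imply
$$\limsup_n f(x_n,y)\le f(x,y),\qquad\forall y\in C.$$

For an admissible $f$, put $z_t=(1-t)x+ty$ and
$$f'(x,y)=\lim_{t\downarrow0}\frac{f(x,z_t)}t\le f(x,y).$$
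Two admissible bifunctions $f,g$ are *equivalent* if $f'=g'$.

**Definition 2.** An *operator on $K$* is a map $T:K\rightrightarrows X^*$ with bounded range and nonempty, convex, weak\* compact values. We set
$$G_T(x,y)=\max_{x^*\in T(x)}\langle x^*,y-x\rangle .$$
The operator is *B-pseudomonotone* if $x_n\rightharpoonup x$ in $K$, $x_n^*\in T(x_n)$ and $\liminf_n\langle x_n^*,x-x_n\rangle\ge0$ imply
$$\limsup_n\langle x_n^*,y-x_n\rangle\le G_T(x,y),\qquad\forall y\in C.$$
An admissible $f$ *represents* $T$ if $f'=G_T$.

When $C=X$, the last condition says that $T(x)=\partial_yf(x,x)$, the diagonal subdifferential considered in [11]. An operator defined on all of $X$ is called B-pseudomonotone if its restriction to every weakly compact set is so, with $C=X$.

**Proposition 1.** Let $f$ be admissible.

i. $f$ represents some operator on $K$.

ii. If $f$ is B-pseudomonotone, so is every operator that it represents.

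iii. Let $x\in K$, let $D\subseteq C$ be a convex set containing $x$, and let $g:D\to\mathbb R$ be convex with $g(x)=0$. Then $f(x,\cdot)+g\ge0$ on $D$ if and only if $f'(x,\cdot)+g\ge0$ on $D$.

*Proof.* i. The function $w\mapsto\inf_{y\in C}\{f(x,y)+L\|w-y\|\}$ is a convex $L$-Lipschitz extension of $f(x,\cdot)$ to $X$. Take as $T(x)$ its subdifferential at $x$, and apply the max formula for directional derivatives.

ii. Let $f$ represent $T$, so that $G_T\le f$, and take $x_n,x_n^*$ as in Definition 2. Then $\liminf_nf(x_n,x)\ge0$, and
$$(1-t)\langle x_n^*,x-x_n\rangle+t\langle x_n^*,y-x_n\rangle\le f(x_n,z_t).$$
Hence $t\limsup_n\langle x_n^*,y-x_n\rangle\le f(x,z_t)$. Divide by $t$ and let $t\downarrow0$.

iii. One implication follows from $f'\le f$. The other follows from $0\le f(x,z_t)+g(z_t)\le f(x,z_t)+tg(y)$. □

By iii., equivalent bifunctions have the same solutions in (QEP) for every convex-valued $\Phi$, and in (EP$_k$) for every $P$ convex in $y$.

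In Section 5 of [1] it is left open whether $G_T$ is B-pseudomonotone whenever $T$ is. This fails even for subdifferentials.

**Example 1.** Let $X=\ell^2$, with orthonormal basis $e_0,e_1,\dots$, and let $K=C$ be the closed ball of radius $2$. Put $h(x)=\max\{0,\|x+e_0\|-\sqrt2\}$ and $T=\partial h$. The bifunction $h(y)-h(x)$ represents $T$ and is weakly upper semicontinuous in $x$, so $T$ is B-pseudomonotone. We have $T(0)=\{0\}$, while for $n\ge1$ the set $T(e_n)$ is the segment from $0$ to $(e_n+e_0)/\sqrt2$. Thus $e_n\rightharpoonup0$ and $G_T(e_n,0)=0$, but
$$G_T(e_n,2e_0)=1/\sqrt2>0=G_T(0,2e_0).$$

## 3 Representation of B-pseudomonotone operators

The defect in Example 1 lies in the choice of $G_T$, and it can always be repaired.

**Theorem 1.** For an operator $T$ on $K$ the following are equivalent:

i. $T$ is B-pseudomonotone;

ii. $T$ is represented by an admissible B-pseudomonotone bifunction;

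iii. $T$ is represented by an admissible $F$ such that $F(\cdot,y)$ is weakly upper semicontinuous on $K$ for every $y\in C$.

*Proof.* Clearly iii. implies ii., and ii. implies i. by Proposition 1. Assume i., let $L>0$ bound the range of $T$, and set
$$F(x,y)=\inf_U\ \sup_{z\in U}G_T(z,y),\tag{1}$$
where $U$ runs over the neighbourhoods of $x$ in $K$. Then $F\ge G_T$, and $F(\cdot,y)$ is upper semicontinuous. Moreover $F(x,\cdot)$ is convex and $L$-Lipschitz, being the limit of a decreasing net of such functions.

If $F(x,x)>\alpha>0$, Day's lemma gives $x_n\rightharpoonup x$ and $x_n^*\in T(x_n)$ with $\langle x_n^*,x-x_n\rangle>\alpha$. This contradicts i. with $y=x$. Hence $F(x,x)=0$, and $F$ is admissible.

It remains to prove $F'\le G_T$, which we do by an argument of Danskin type. Fix $x,y$ and $\varepsilon>0$. We claim that there are a neighbourhood $U$ of $x$ and $\delta>0$ such that, for $z\in U$ and $z^*\in T(z)$,
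$$\langle z^*,x-z\rangle>-\delta\ \Longrightarrow\ \langle z^*,y-z\rangle\le G_T(x,y)+\varepsilon.\tag{2}$$
Otherwise $(x,0)$ lies in the weak closure of the relatively weakly compact set
$$\big\{\big(z,\min\{0,\langle z^*,x-z\rangle\}\big):\ z\in K,\ z^*\in T(z),\ \langle z^*,y-z\rangle>G_T(x,y)+\varepsilon\big\}\subseteq X\times\mathbb R,$$
and Day's lemma yields a sequence contradicting i.

Put $M=L\sup_{z\in K}\|y-z\|$. Distinguishing the two cases in (2), we get for $z\in U$
$$G_T(z,z_t)\le\max\big\{(1-t)G_T(z,x)+t(G_T(x,y)+\varepsilon),\ -(1-t)\delta+tM\big\}.$$
Since $F(x,x)=0$, it follows that
$$F(x,z_t)\le\max\{t(G_T(x,y)+\varepsilon),\ -(1-t)\delta+tM\}.$$
For small $t$ the first term is the larger. Thus $F'(x,y)\le G_T(x,y)+\varepsilon$. □

When $X$ is separable, we fix a sequence $\{e_i^*\}_{i\ge1}$ in the unit ball of $X^*$ that separates points, and we set
$$\rho(w)=\Big(\sum_i2^{-i}\langle e_i^*,w\rangle^2\Big)^{1/2},\qquad p(w)=\sqrt{1+\rho(w)^2}-1.$$
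The norm $\rho\le\|\cdot\|$ tends to $0$ along weakly null sequences and metrizes $K$. The function $p$ is strictly convex and Fréchet differentiable. It satisfies $0\le p(w)\le\|w\|^2/2$ and $|p(w)-p(w')|\le\rho(w-w')$.

The next theorem is our main result.

**Theorem 2.** Let $X$ be separable. An operator $T$ on $K$ is B-pseudomonotone if and only if it is represented by an admissible bifunction $\varphi$ such that

**(M1)** $x_k\rightharpoonup x$ implies $\varphi(x_k,y)\to\varphi(x,y)$, for every $y$;

**(M2)** $x_k\rightharpoonup x$ and $y_k\rightharpoonup y$ imply $\varphi(x,y)\le\liminf_k\varphi(x_k,y_k)$.

In particular, every admissible B-pseudomonotone bifunction is equivalent to such a $\varphi$.

Conditions (M1) and (M2) say that $\varphi(x_k,\cdot)$ converges to $\varphi(x,\cdot)$ both pointwise and in the sense of Mosco.

*Proof.* Sufficiency and the last assertion follow from Proposition 1. Let $T$ be B-pseudomonotone, take $F$ from (1), and put
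$$F^r(x,y)=\sup\{F(z,y):z\in K,\ \rho(z-x)\le r\}.$$
By upper semicontinuity, $F^r\downarrow F$ pointwise as $r\downarrow0$. Let $\{c_i\}$ be norm dense in $C$.

Fix $n\ge1$ and $z\in K$. Extending $F(z,\cdot)$ as in Proposition 1, we find subgradients $\xi_i$ of $F(z,\cdot)$ at $c_i$ with $\|\xi_i\|\le L$. The function
$$\pi_z(y)=\max_{i\le n}\{F(z,c_i)+\langle\xi_i,y-c_i\rangle\}-\frac1n$$
is convex, $L$-Lipschitz and weakly continuous. It satisfies $\pi_z\le F(z,\cdot)-1/n$ on $C$, with equality at $c_1,\dots,c_n$. Hence
$$U_z=\big\{x\in K:\ \rho(x-z)<\tfrac1n,\ \ \pi_z(x)<0,\ \ F(x,c_i)<F(z,c_i)+\tfrac1n\ \ \forall i\le n\big\}$$
is an open neighbourhood of $z$. Take a partition of unity $\{\alpha_j\}$ subordinate to a finite cover $\{U_{z_j}\}$ of $K$, and define $H_n(x,y)=\sum_j\alpha_j(x)\pi_{z_j}(y)$. Then $H_n$ is jointly weakly continuous, it is convex and $L$-Lipschitz in $y$, and
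$$H_n(x,x)<0,\qquad H_n(x,c_i)>F(x,c_i)-\tfrac2n\quad(i\le n),\qquad H_n\le F^{1/n}.\tag{3}$$

Now set
$$\varphi=\sup_{n\ge1}H_n,\qquad Q_N=\sup_{n>N}H_n\quad(N\ge1).$$
These functions are finite, convex and $L$-Lipschitz in $y$. By (3) and the density of $\{c_i\}$,
$$F\le Q_N\le F^{1/N},\qquad Q_N(x,x)=\varphi(x,x)=0,\qquad\varphi=\max\{H_1,\dots,H_N,Q_N\}.\tag{4}$$
As a supremum of jointly weakly continuous functions, $\varphi$ satisfies (M2). If $x_k\rightharpoonup x$, then (4) gives
$$\limsup_k\varphi(x_k,y)\le\max\{\varphi(x,y),F^{2/N}(x,y)\}.$$
Letting $N\to\infty$ and using $F\le\varphi$ and (M2), we obtain (M1).

Finally, fix $x$ and $N$. Since $H_n(x,x)<0=Q_N(x,x)$ for $n\le N$, the functions $\varphi(x,\cdot)$ and $Q_N(x,\cdot)$ agree on a norm neighbourhood of $x$. Hence $\varphi'=Q_N'\le Q_N\le F^{1/N}$, and so $\varphi'\le F$. From $t\varphi'(x,y)=\varphi'(x,z_t)\le F(x,z_t)$ we get $\varphi'\le F'$. The reverse inequality follows from $F\le\varphi$. Therefore $\varphi'=F'=G_T$. □

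Among reflexive spaces, separability is exactly what Theorem 2 requires.

**Proposition 2.** Let $X$ be reflexive, and let $K=C$ be its closed unit ball. If every B-pseudomonotone operator on $K$ is represented by an admissible bifunction satisfying (M2), then $X$ is separable.

*Proof.* Fix $\xi\in X^*$ of norm one. Let $T(0)$ be the closed unit ball of $X^*$, and let $T(x)=\{\xi\}$ for $x\ne0$. If $x_n\rightharpoonup x$ and $x_n^*\in T(x_n)$, then $\langle x_n^*,x_n-x\rangle\to0$, and $x_n^*=\xi$ eventually when $x\neq0$. Hence $T$ is B-pseudomonotone.

Let $\varphi$ represent $T$ and satisfy (M2). The function $m(x)=\min_{y\in K}\varphi(x,y)\le0$ is weakly lower semicontinuous, by weak compactness and Day's lemma. By Proposition 1 iii., it vanishes exactly on $\{0\}\cup\{x:\langle\xi,x\rangle=-1\}$. Thus
$$\{0\}=\{x\in K:\langle\xi,x\rangle>-1\}\cap\bigcap_n\{x\in K:m(x)>-1/n\}$$
is a countable intersection of open subsets of $K$. It follows that countably many functionals separate the points of $X$. By reflexivity their span is dense in $X^*$, so $X^*$ and $X$ are separable. □

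The weakly compact set $K$ cannot be replaced by the whole space.

**Example 2.** On $\ell^2$, the operator $Tx=x+\|x\|^3e_0$ is continuous, bounded on bounded sets and of type $S_+$ (see Section 5), hence B-pseudomonotone. For every $R>0$ and $n\geq1$ we have $G_T(Re_n,e_0)=R^3-R^2$, and $Re_n\rightharpoonup0$. So $G_T(\cdot,e_0)$ has no real-valued weakly sequentially upper semicontinuous majorant on $\ell^2$.

## 4 Reverse penalization for quasi equilibrium problems

In this section $K=C$ is weakly compact and convex, and $\Phi:C\rightrightarrows C$ has nonempty, closed and convex values. The bifunction $f$ is either admissible and B-pseudomonotone, or equal to $G_T$ for a B-pseudomonotone operator $T$ on $C$. In the second case (QEP) is a set-valued quasi variational inequality.

**Definition 3.** The map $\Phi$ is *weakly lower semicontinuous* if, whenever $x_n\rightharpoonup x$ and $y\in\Phi(x)$, there are $y_k\in\Phi(x_{n_k})$, along a subsequence, with $y_k\to y$. It is *weakly Mosco continuous* if, in addition, its graph is weakly sequentially closed.

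**Theorem 3.** Let $X$ be separable, and let $\Phi$ be weakly Mosco continuous (for instance, $\Phi\equiv C$).

i. There are $M\ge0$ and a weakly Mosco continuous map $\widehat\Phi$ of $\widehat C=C\times[-M,M]$ into itself, with nonempty, closed and convex values, having the following property. A point $(x,s)$ solves the quasi equilibrium problem for $\widehat\Phi$ and the linear bifunction
$$\widehat f\big((x,s),(y,r)\big)=r-s$$
if and only if $s=0$ and $x$ solves (QEP).

ii. There is a weakly continuous map $S:C\to C$, with $S(x)\in\Phi(x)$, whose fixed points are exactly the solutions of (QEP).

*Proof.* Let $\varphi$ be equivalent to $f$ and as in Theorem 2. Put $M=L\operatorname{diam}C$, so that $|\varphi|\le M$.

i. Define
$$\widehat\Phi(x,s)=\{(y,r):\ y\in\Phi(x),\ \varphi(x,y)\le r\le M\}.$$
The graph is weakly sequentially closed by (M2). Let $x_n\rightharpoonup x$ and $(y,r)\in\widehat\Phi(x,s)$, and take $y_k$ as in Definition 3. By (M1) and the Lipschitz property, $r_k=\max\{r,\varphi(x_{n_k},y_k)\}\to r$. This proves weak lower semicontinuity.

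The point $(x,s)$ is a solution exactly when $x\in\Phi(x)$, $s\ge0$, and $s\le\varphi(x,y)$ for all $y\in\Phi(x)$. Taking $y=x$ forces $s=0$, and Proposition 1 iii. completes the proof.

ii. Let $S(x)$ be the unique minimizer of the strictly convex function $\varphi(x,\cdot)+p(\cdot-x)$ on $\Phi(x)$. The bifunction $\varphi(x,y)+p(y-x)$ is equivalent to $f$, so the fixed points of $S$ are the solutions of (QEP).

Suppose that $x_n\rightharpoonup x$ and $S(x_n)\rightharpoonup z$. Then $z\in\Phi(x)$. For $y\in\Phi(x)$ and $y_k$ as in Definition 3, conditions (M1) and (M2) give
$$\varphi(x,z)+p(z-x)\le\lim_k\big(\varphi(x_{n_k},y_k)+p(y_k-x_{n_k})\big)=\varphi(x,y)+p(y-x).$$
Hence $z=S(x)$. Since $C$ is compact and metrizable, $S$ is continuous. □

**Remark 1.** Penalization goes the other way. Let $\Phi$ be weakly Mosco continuous, let $f(x,y)=\langle\xi,y-x\rangle$, and take $P(x,y)=d_{\Phi(x)}(y)$ and $k>\|\xi\|$. The bifunction in (EP$_k$) is weakly upper semicontinuous in $x$ by Lemma 4.3 in [12]. By Clarke's exact penalty argument [6], (EP$_k$) and (QEP) have the same solutions. Thus, on weakly compact convex subsets of separable spaces, admissible B-pseudomonotone equilibrium problems and weakly Mosco continuous problems with a linear objective can be converted into each other.

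Theorem 1 also makes available, in any Banach space, the selection argument of Cubiotti [7] and of Castellani and Giuli [5].

**Theorem 4.** If $\Phi$ is weakly lower semicontinuous and $\operatorname{fix}\Phi=\{x:x\in\Phi(x)\}$ is weakly sequentially closed, then (QEP) is solvable.

*Proof.* Replace $f$ by the equivalent bifunction $F$ of Theorem 1. By Day's lemma, $\operatorname{fix}\Phi$ is weakly compact, and $\Phi$ is lower semicontinuous from the weak to the norm topology. By Michael's theorem [20], a weak-to-norm continuous selection of $\Phi$ passes through each point of its graph.

Assume that there is no solution. Each $x\in\operatorname{fix}\Phi$ then admits such a selection $s_x$ with $F(x,s_x(x))<0$. By upper semicontinuity and the Lipschitz property, $F(z,s_x(z))<0$ for $z$ in a neighbourhood of $x$. Cover $\operatorname{fix}\Phi$ by finitely many of these neighbourhoods, and use an arbitrary continuous selection on $C\setminus\operatorname{fix}\Phi$. A partition of unity gives a continuous selection $s$ with $F(z,s(z))<0$ on $\operatorname{fix}\Phi$. By the Schauder–Tychonoff theorem, $s$ has a fixed point $z$. Then $z\in\operatorname{fix}\Phi$ and $F(z,z)<0$, a contradiction. □

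**Remark 2.** The assumptions on $P$ in Theorem 3 of [1] force $\operatorname{fix}\Phi$ to be weakly sequentially closed. So Theorem 4 contains the existence statements of Theorems 3 and 5 in [1], with no penalty bifunction and no $S_+$ condition.

## 5 Semimonotone operators and operators of the calculus of variations

From now on $X$ is separable and reflexive, and $C=X$. We renorm $X$ so that $X$ and $X^*$ are locally uniformly convex (see [8]). Then $\|\cdot\|^2$ is Fréchet differentiable, and the duality map $J$ is continuous and of type $S_+$. Recall that a single-valued $T$ is *of type $S_+$* if $x_n\rightharpoonup x$ and $\limsup_n\langle Tx_n,x_n-x\rangle\le0$ imply $x_n\to x$.

Call $\psi:X\times X\to\mathbb R$ a *Mosco family* if it is convex and uniformly Lipschitz in $y$ and satisfies (M1) and (M2) on $X\times X$. We say that $\psi$ is *smooth at $(x,y)$, with gradient $\xi$*, if for every $\varepsilon>0$ there is $t>0$ such that
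$$\limsup_k\ \sup_{\|w\|\le t}\{\psi(x_k,y+w)-\langle\xi,w\rangle\}\le\psi(x,y)+\varepsilon t\qquad\text{whenever }x_k\rightharpoonup x.\tag{5}$$
By convexity and (M1), inequality (5) then holds for every smaller $t$ as well.

The following is a parametric form of Šmulian's criterion.

**Proposition 3.** Let a Mosco family $\psi$ be smooth at $(x,y)$, with gradient $\xi$. If $x_k\rightharpoonup x$, $y_k\to y$ and $\xi_k\in\partial_y\psi(x_k,y_k)$, then $\xi_k\to\xi$ in norm. In particular, $\partial_y\psi(x,y)=\{\xi\}$.

*Proof.* If $L$ is the Lipschitz constant, the subgradient inequality gives
$$t\|\xi_k-\xi\|\le\sup_{\|w\|\le t}\{\psi(x_k,y+w)-\langle\xi,w\rangle\}-\psi(x_k,y)+2L\|y_k-y\|.$$
By (5) and (M1), $\limsup_k\|\xi_k-\xi\|\le\varepsilon$. □

**Theorem 5.** Let $T$ be a B-pseudomonotone operator on $K$. There is a Mosco family $\psi$, smooth at every point outside $\{(x,x):x\in K\}$, such that $T(x)=\partial_y\psi(x,x)$ on $K$. Consequently, $T$ extends to a B-pseudomonotone operator on $X$ that has bounded range and is single-valued and norm continuous on $X\setminus K$.

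*Proof.* Take $\varphi$ from the proof of Theorem 2, and let $\delta_K(x)$ be the $\rho$-distance from $x$ to $K$. We first extend $\varphi$ by Dugundji's construction [9]. There are a locally finite partition of unity $\{\beta_j\}$ on the metric space $(X\setminus K,\rho)$ and points $u_j\in K$ such that $\rho(x-u_j)\le2\delta_K(x)$ whenever $\beta_j(x)>0$. Put
$$\varphi(x,y)=\sum_j\beta_j(x)\varphi(u_j,y),\qquad x\notin K.$$
If $x_k\rightharpoonup x\in K$, any choice of points $u_j$ entering the sums at $x_k$ converges weakly to $x$. So (M1) and (M2) persist at the points of $K$. Near a point outside $K$ the sum is finite, with $\rho$-continuous coefficients, so they hold there too. Thus $\varphi$ is a Mosco family.

Let $\Lambda=L+1$ and $q(x,y)=p(y-x)+\delta_K(x)$. The function $q$ vanishes only when $y=x\in K$, and $|q(x',y)-q(x,y)|\le2\rho(x'-x)$. Define
$$\psi(x,y)=\inf_{z\in X}\Big\{\varphi(x,z)+\Lambda\sqrt{\|y-z\|^2+q(x,y)^2}\Big\}.\tag{6}$$
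The expression in braces is jointly convex in $(y,z)$, so $\psi(x,\cdot)$ is convex. It is also $2\Lambda$-Lipschitz. The expression in braces is at least $\varphi(x,y)+\|y-z\|$, and for $z=y$ it equals $\varphi(x,y)+\Lambda q(x,y)$. Hence
$$\varphi\le\psi\le\varphi+\Lambda q,\tag{7}$$
and by reflexivity the infimum is attained at some $z$ with $\|y-z\|\le\Lambda q(x,y)$.

If $x_k\rightharpoonup x$ and $y_k\rightharpoonup y$, the minimizers are therefore bounded. Passing to a weakly convergent subsequence of them gives (M2) for $\psi$. Since $\psi(\cdot,y)$ is an infimum of weakly sequentially continuous functions, (M1) follows. For $x\in K$ we have $q(x,y)\le\|y-x\|^2/2$, so (7) gives $\psi(x,x)=0$ and $\partial_y\psi(x,x)=T(x)$.

Now let $q(x,y)>0$, and let $z$ be a minimizer in (6). The function
$$h(w)=\Lambda\sqrt{\|y+w-z\|^2+q(x,y+w)^2}$$
is Fréchet differentiable at $0$. For $x_k\rightharpoonup x$ and every $w$,
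$$\psi(x_k,y+w)\le\varphi(x_k,z)+h(w)+2\Lambda\rho(x_k-x).$$
Since $\varphi(x_k,z)+h(0)\to\psi(x,y)$, condition (5) holds with $\xi=\nabla h(0)$.

The required extension is $x\mapsto\partial_y\psi(x,x)$. It is represented by $\psi(x,y)-\psi(x,x)$, which is weakly sequentially upper semicontinuous in $x$. So it is B-pseudomonotone by Proposition 1. Its properties outside $K$ follow from Proposition 3. □

An operator is *semimonotone* in the sense of Browder [4] if it has the form $A(x,x)$, where $A(x,\cdot)$ is monotone and hemicontinuous, and $A(\cdot,y)$ maps weakly convergent sequences to norm convergent ones.

**Theorem 6.** For a single-valued $T:K\to X^*$ with bounded range, the following are equivalent:

i. $x_n\rightharpoonup x$ in $K$ and $\liminf_n\langle Tx_n,x-x_n\rangle\ge0$ imply $Tx_n\to Tx$ in norm;

ii. $Tx=\nabla_y\psi(x,x)$ on $K$, where $\psi:X\times X\to\mathbb R$ is convex and Gâteaux differentiable in $y$, and $\nabla_y\psi(x_n,y_n)\to\nabla_y\psi(x,y)$ in norm whenever $x_n\rightharpoonup x$ and $y_n\to y$.

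In particular, if $T$ is norm continuous and of type $S_+$, it is the restriction of a semimonotone operator on $X$.

*Proof.* Assume i. Then $T$ is B-pseudomonotone. Take $F$, $H_n$, $Q_N$, $\varphi$ and $\psi$ from the proofs of Theorems 1, 2 and 5. By Proposition 3, it suffices to show that $\psi$ is smooth at $(x,x)$ for $x\in K$.

Fix $\varepsilon>0$. By i., there are $r,\delta>0$ such that, for $z\in K$ with $\rho(z-x)<r$,
$$\langle Tz,x-z\rangle>-\delta\ \Longrightarrow\ \|Tz-Tx\|\le\varepsilon.$$
Put $t_0=\delta/(2L)$. Since $F(x,x)=0$, we may decrease $r$ so that $\langle Tz,x-z\rangle\le\varepsilon t_0$ for all these $z$. Whether or not the premise above holds, we get
$$G_T(z,x+w)-\langle Tx,w\rangle=\langle Tz,x-z\rangle+\langle Tz-Tx,w\rangle\le2\varepsilon t_0,\qquad\|w\|\le t_0.$$
By (1), the same bound holds with $F$ in place of $G_T$. By (4), it holds for $Q_N$ when $N>2/r$ and $\rho(z-x)<r/2$. Fix such an $N$.

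Let $x_k\rightharpoonup x$ in $K$. We have $Q_N(x_k,x)\le\varphi(x_k,x)\to0$, so convexity gives, for every $t\in(0,t_0]$,
$$\limsup_k\sup_{\|w\|\le t}\{Q_N(x_k,x+w)-\langle Tx,w\rangle\}\le2\varepsilon t.$$
Take $t$ so small that $H_n(x,x)+2Lt<0$ for $n\le N$, and $\Lambda t\le2\varepsilon$. Then the same estimate holds for $H_1,\dots,H_N$, and hence for $\varphi$. It remains valid for sequences $x_k\rightharpoonup x$ in $X$, because the extension of $\varphi$ is made by convex combinations. Finally, $q(x_k,x+w)\le t^2/2+2\rho(x_k-x)$, so (7) gives (5) for $\psi$, with $3\varepsilon$ in place of $\varepsilon$. This proves ii.

Conversely, assume ii., take $x_n$ as in i., and put $h_n=\psi(x_n,\cdot)$. Then
$$0\le\varepsilon_n:=h_n(x)-h_n(x_n)-\langle Tx_n,x-x_n\rangle\le\langle\nabla h_n(x)-Tx_n,x-x_n\rangle .$$
Since $\nabla h_n(x)\to Tx$ in norm, $\varepsilon_n\to0$. Let $t_n=\sqrt{\varepsilon_n}+1/n$, and let $w_n$ be a unit vector with $\langle Tx_n-Tx,w_n\rangle=\|Tx_n-Tx\|$. By convexity,
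$$t_n\langle Tx_n,w_n\rangle-\varepsilon_n\le h_n(x+t_nw_n)-h_n(x)\le t_n\langle\nabla h_n(x+t_nw_n),w_n\rangle.$$
Hence $\|Tx_n-Tx\|\le\varepsilon_n/t_n+\|\nabla h_n(x+t_nw_n)-Tx\|\to0$.

For the last assertion, a norm continuous operator of type $S_+$ satisfies i., and we take $A=\nabla_y\psi$. □

**Remark 3.** i. If $T:K\to X^*$ is bounded, norm continuous and B-pseudomonotone, then $T+\varepsilon J$ is of type $S_+$ for every $\varepsilon>0$. So $T$ is a uniform limit on $K$ of semimonotone operators. A skew-adjoint isometry of $\ell^2$ violates condition i. on the unit ball, so $\varepsilon J$ cannot be dropped from the gradient representation. We do not know whether it can be dropped when $A(x,\cdot)$ is only required to be monotone.

ii. The operator of Example 2 is not semimonotone on the whole space. Otherwise $\langle A(x,e_0),e_0-x\rangle$ would be a weakly sequentially continuous majorant of $G_T(x,e_0)$.

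We close with a structure that can be recovered globally. Here "bounded" means bounded on bounded sets. According to Lions ([18], Chapter 2), a bounded $T:X\to X^*$ is *of the calculus of variations type* if $Tu=A(u,u)$, where:

**(L1)** $A$ is bounded and hemicontinuous in each variable, and $\langle A(u,u)-A(u,v),u-v\rangle\ge0$;

**(L2)** $u_n\rightharpoonup u$ and $\langle A(u_n,u_n)-A(u_n,u),u_n-u\rangle\to0$ imply $A(u_n,v)\rightharpoonup A(u,v)$ for every $v$;

**(L3)** $u_n\rightharpoonup u$ and $A(u_n,v)\rightharpoonup\xi$ imply $\langle A(u_n,v),u_n\rangle\to\langle\xi,u\rangle$.

It is proved in [18] that such operators are B-pseudomonotone. The converse also holds.

**Theorem 7.** On a separable reflexive space, every bounded B-pseudomonotone $T:X\to X^*$ is of the calculus of variations type.

*Proof.* Taking $y=u$ in Definition 2 shows that
$$u_n\rightharpoonup u\ \Longrightarrow\ \liminf_n\langle Tu_n,u_n-u\rangle\ge0.\tag{8}$$
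Call a sequence $u_n\rightharpoonup u$ *good* if $\langle Tu_n,u_n-u\rangle\to0$. For a good sequence, Definition 2 gives $Tu_n\rightharpoonup Tu$. Norm convergent sequences are good.

Let $\{\xi_j\}$ be dense in $X^*$, and choose unit vectors $a_j$ with $\langle\xi_j,a_j\rangle=\|\xi_j\|$. The norm $\rho^*(\xi)=\sum_j2^{-j}|\langle\xi,a_j\rangle|$ metrizes weak convergence on bounded subsets of $X^*$. For $u\ne v$, let $\gamma_j(u,v)$ be the positive part of
$$\min\big\{1,\ \ \langle\xi_j-Tu,v-u\rangle,\ \ 1+\langle Tu-\xi_j,a_j\rangle,\ \ \rho(v-u)-\rho^*(\xi_j-Tu)\big\},$$
and put $\Gamma=\sum_j2^{-j}\gamma_j$.

Suppose that $u_n\rightharpoonup u\ne v$ and $Tu_n\rightharpoonup\xi$. Choose $j$ with $\|\xi_j-\xi\|<\min\{1,\rho(v-u)\}$ and $\langle\xi_j-\xi,v-u\rangle>0$. By (8), $\liminf_n\gamma_j(u_n,v)>0$. Using constant sequences and subsequences, we conclude that $\Gamma>0$, and that $\liminf_n\Gamma(u_n,v)>0$ whenever $u_n\rightharpoonup u\neq v$.

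Define $B=\Gamma^{-1}\sum_j2^{-j}\gamma_j\xi_j$. If $\gamma_j(u,v)>0$, then $\|\xi_j\|\le1+\|Tu\|$. So the series converges uniformly for $u$ in bounded sets, and
$$\|B(u,v)\|\le1+\|Tu\|,\qquad\rho^*(B(u,v)-Tu)\le\rho(v-u).\tag{9}$$
Moreover, if $u_n\rightharpoonup u\ne v$, the points $B(u_n,v)$ eventually lie in a norm compact set.

Write
$$m=\langle Tu,v-u\rangle,\qquad b=\langle B(u,v),v-u\rangle,\qquad c=\langle Tv,v-u\rangle,$$
and note that $b\ge m$. Put $A(u,u)=Tu$ and, for $u\ne v$,
$$A(u,v)=Tv+\theta\,(B(u,v)-Tv),\qquad\theta=\frac{(m-c)^++\rho(v-u)}{|b-c|+\rho(v-u)}\in(0,1].$$
The map $A$ is bounded. If $m>c$, then $\theta(b-c)\ge m-c$. If $m\le c$, both $b$ and $c$ are at least $m$. In either case $\langle A(u,v),v-u\rangle\ge m$, which is the inequality in (L1).

We claim that $A(u_n,v_n)\rightharpoonup A(u,v)$ in each of two cases: when $u_n\rightharpoonup u$ is good and $v_n=v$, and when $u_n=u$ and $v_n\to v$. If $u\ne v$, every $\gamma_j$ converges, so $B(u_n,v_n)\to B(u,v)$ in norm, and $m,b,c,\theta$ converge. If $u=v$, then $Tv_n\rightharpoonup Tu$, and by (9) the defined terms $B(u_n,v_n)$ also converge weakly to $Tu$. This proves the claim, and with it the hemicontinuity in (L1).

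Next, for every $u_n\rightharpoonup u$ and every $v$,
$$\langle A(u_n,v),u_n-u\rangle\to0.\tag{10}$$
For $v\ne u$ this follows from norm compactness. For $v=u$, with $m_n$ and $c_n$ evaluated at $(u_n,u)$, we have
$$|\langle A(u_n,u),u_n-u\rangle|\le|c_n|+(m_n-c_n)^++\rho(u-u_n).$$
The right-hand side tends to $0$, because $c_n\to0$ and $\limsup_nm_n\le0$ by (8).

Condition (L3) follows from (10). Under the premise of (L2), (10) shows that $\{u_n\}$ is good, and the claim gives the conclusion. □

### Data Availability Statement

No data were used in this work.
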